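# Fast Matrix Multiplication and the Cost of Noisy Tensor Completion with a Sparse Canonical Polyadic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of canonical polyadic (CP) rank $F$ whose third factor has $k$ nonzero entries can be completed with error proportional to its number of degrees of freedom. The estimator behind this guarantee searches over all three factors. We study how much of that search is necessary. We first attain the same error bound in time $N^{O(k+F^2)}$, where $N$ is the largest dimension, without incoherence or conditioning assumptions. We then prove that polynomial estimators attaining the bound need degree $k/F^{3-6/\omega+o(1)}$ when $k\gg F^4$, where $\omega$ is the exponent of matrix multiplication. If $\omega=2$ the two exponents agree, and for dense factors exhaustive search is essentially optimal in the low-degree framework. Unconditionally they differ by at most $F^{1/3+o(1)}$. For well-conditioned factors the exponent is $k/F$. The cancellations that speed up matrix multiplication therefore make tensor completion harder.

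**Index Terms.** Noisy tensor completion, sparse CP decomposition, low-degree polynomials, matrix multiplication exponent.

## I. Introduction

Structured completion rests on the principle that a model with few parameters can be estimated from few entries. Soni, Jain, Haupt and Gonella [2] established this for matrices with a sparse factor, and Jain, Gutierrez and Haupt [1] did so for tensors. Suppose an $n_1\times n_2\times n_3$ tensor has CP factors $A,B,C$ with $F$ columns each, and $\|C\|_0\le k$. Given about $m$ noisy entries, the complexity-regularized maximum likelihood estimator of [1] has per-entry squared error

$$O\!\left(\frac{\big((n_1+n_2)F+k\big)\log N}{m}\right).\tag{1}$$

That estimator minimizes over $N^{O((n_1+n_2)F+k)}$ candidates. The ADMM-type method that accompanies it has no guarantee, and polynomial time is believed to be insufficient even at constant rank [3]. This leaves the question of what (1) actually costs. We call $e$ the *exponent* of an algorithm that runs in time $N^{O(e)}$.

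One might expect to find the $F$ components one at a time. The exponent would then be the size of one column of $C$, about $k/F$. We show that this is correct for well-conditioned factors and that, in the low-degree framework, it fails for the model of [1].

### A. Our Contributions

Theorem 1 gives an algorithm that attains (1) with exponent $k+F^2$, so the $(n_1+n_2)F$ entries of the dense factors need not be searched. Theorem 2 gives a lower bound that trades error against degree and depends on the rank through $F^{3/\omega}$. Theorem 3 treats well-conditioned factors.

The table summarizes the results for $n\times n\times n$ tensors, when $F$ and $k$ are powers of $n$ with $F^4\ll k\le nF$.

| Class | Exponent sufficient for (1) | Degree insufficient for (1) |
|---|---|---|
| CP, $A$ and $B$ well conditioned | $k/F$ | $k/F^{1+\varepsilon}$ |
| CP, using $\omega\le 9/4$ | $k$ | $k/F^{1/3+\varepsilon}$ |
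| CP, if $\omega=2$ | $k$ | $k/F^{\varepsilon}$ |
| Tucker, with a sparse factor | $k$ | $k/F^{\varepsilon}$ |

The lower bounds are theorems about polynomials. Reading them as bounds on running time uses the customary heuristic that degree $D$ corresponds to time $N^{\tilde O(D)}$ [9]. This heuristic is unproved and has counterexamples in other settings [24]. For the full CP class we do not close the remaining factor $F^{1/3}$ unconditionally.

### B. Relation with existing works

Polynomial-time methods for noisy completion use about $n^{3/2}$ entries, under assumptions such as incoherence or bounded components [3]–[5]. The parameterized algorithms of [6] approximate a fully observed tensor up to a relative error. That error is measured against the total noise energy and does not yield (1).

For rank-one tensor PCA, exponent $D$ handles squared signal norm about $n^{3/2}/\sqrt D$ [7], [8], and there are matching low-degree bounds [9]–[11]. Related trade-offs are known for sparse spikes [12], [13] and for overcomplete decomposition [14], [15]. These works use a single spike or independent random components, and their trade-offs end by degree $n$. With dense factors, our gap persists up to degree $nF^{2/3-o(1)}$. We know of no earlier use of upper bounds on $\omega$ to prove a lower bound for tensor estimation.

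Several ingredients are borrowed.

- Matrices of the form $\sum_l Y_l\otimes M_l$ appear in Koszul–Young flattenings [16]. Our normalization of the $M_l$ resembles a round of operator scaling [17].
- The Hermite calculation follows [9] and the null-normalized correlation of [18].
- Our inequality for the matrix multiplication tensor is the known value of its spectral norm [19].
- Theorem 3 enumerates sparse test vectors, as in [12], [13].

### C. Outline

Section II fixes the model, Section III states the results, and Section IV describes the algorithm. Section V lists open questions. The proofs are in the Appendix.

### D. Notation

We write $[A,B,C]=\sum_{f=1}^F a_f\circ b_f\circ c_f$. The slice $X_l$ of a tensor $X$ is the matrix $(X_{ijl})_{i,j}$, so the slices of $[A,B,C]$ are $A\operatorname{diag}(C_{l,\cdot})B^T$. The tensor $(U\otimes V\otimes W)G$ is obtained by applying $U,V,W$ to the three modes of $G$.

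The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. For a random variable, $\|\xi\|_{L^r}=(\mathbb E|\xi|^r)^{1/r}$. The projection onto the column space of $A$ is $P_A$. We set $N=\max\{n_1,n_2,n_3,F,2\}$. The letters $c,K$ denote positive constants that may change from line to line, and $x\lesssim y$ means $x\le Ky$.

The exponent $\omega$ is the infimum over $b\ge2$ of $\log_b$ of the CP rank of $\sum_{x,y,z\in[b]}e_{xy}\circ e_{yz}\circ e_{zx}$. It is the same over $\mathbb R$ and $\mathbb C$. One has $2\le\omega<2.3714$ [20], and $\omega\le9/4$ was recently proved in [21] (see also [22]).

## II. Problem Setup

### A. Data model

Fix $\beta\ge1$. Let $\mathcal T(F,k)$ consist of the tensors $X^*=[A^*,B^*,C^*]$ with $F$ columns such that

- $\|C^*\|_0\le k$;
- $\|X^*\|_\infty\le1$;
- all entries of the factors have magnitude at most $N^\beta$.

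This is the model of [1], rescaled so that the entry bound and the noise level are at most one. Undoing the scaling restores the factor $\sigma^2+X_{\max}^2$ in the bound of [1]. The rank-one terms may be much larger than their sum.

### B. Observation setup

Each index $e=(i,j,l)$ belongs to the sample $S$ independently with probability $\gamma=m/(n_1n_2n_3)$, where $m\ge1$. We observe $S$ and $Y_S$. The $Y_e$ are independent of each other and of $S$, with

$$\mathbb EY_e=X^*_e,\qquad \mathbb E\exp(Y_e^2/16)\le2.$$

This includes additive Gaussian noise of variance at most one. The lower bounds concern two special cases. In the *Gaussian model*, $Y_e\sim\mathcal N(X_e^*,1)$. In the *one-bit model*, $Y_e\in\{-1,1\}$.

### C. Estimation procedures

The error of an estimator is

$$\operatorname{MSE}(\hat X)=\frac{\mathbb E\|\hat X-X^*\|_F^2}{n_1n_2n_3}.$$

When $X^*$ has a prior, the expectation includes it. Algorithms are given $F,k,\beta,\gamma$. We count arithmetic operations and treat the singular value decomposition as a polynomial-time primitive.

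An estimator has *degree at most $D$* if, for each fixed $S$, its entries are polynomials of degree at most $D$ in $Y_S$ (compare [23]). Its coefficients may depend arbitrarily on $S$ and on the prior.

## III. Main results

**Theorem 1.** *For all $n_1,n_2,n_3,F,k,m$, Algorithm 1 runs in time $N^{O(k+F^2)}$. For every $X^*\in\mathcal T(F,k)$, its output satisfies*

$$\operatorname{MSE}(\hat X)\lesssim\frac{\big((n_1+n_2)F+k\big)\log N}{m}.$$

*The implied constants depend only on $\beta$.*

*Proof.* See Appendix A.

This is (1), with the same single logarithm. The next theorem limits how far the exponent can be reduced.

**Theorem 2.** *For every $\varepsilon>0$ there are $c,\beta>0$ for which the following holds. Let $n_1=n_2=n_3=n\ge3$ and $t=\lfloor k/F\rfloor$, with $F<t\le n$. Assume either the one-bit model with $D\ge F^3$, or the Gaussian model with $\gamma D\ge F^3\log^6n$. Then there is a prior on $\mathcal T(F,k)$ under which every estimator of degree at most $D$ satisfies*

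$$\operatorname{MSE}(\hat X)\ge c\min\left\{\frac{nF^{3/\omega-\varepsilon}}{m}\sqrt{\frac tD},\ \frac{t}{n\log^3n}\right\}.\tag{2}$$

*Proof.* See Appendix C.

Up to the logarithm, the second term is the trivial error for a bounded tensor with $t$ nonzero slices.

The hard instance is a randomly rotated tensor of $b\times b$ matrix multiplication. It spreads its energy evenly over $b^3$ orthogonal rank-one terms, and no rank-one tensor correlates with it better than these terms do. Its CP rank, however, is only $b^{\omega+o(1)}$. So it hides as much energy as $F^{3/\omega}$ components, while (1) charges it for only $F$.

### A. The cost of the degrees-of-freedom rate

**Corollary 1.** *Fix $0<3\varphi<\theta\le1$ and $0<\varepsilon<1/2$. Let $n_1=n_2=n_3=n$, $F=\lfloor n^\varphi\rfloor$, $t=\lfloor n^\theta\rfloor$ and $k=Ft$, and let*

$$D\le k\big/F^{\,3-6/\omega+\varepsilon}.$$

*For $\beta$ and $n$ large enough, there are priors on $\mathcal T(F,k)$ under which all estimators of degree at most $D$ obey the following bounds.*

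1. *In the Gaussian model with $\gamma\ge F^3\log^6n/t$, and in particular with $\gamma=1$,*
$$\operatorname{MSE}(\hat X)\ge cF^{\varepsilon/4}\,\frac{2nF+k}{m}.$$
2. *In the one-bit model with $\theta=1$ and $m=nF^{1+\varepsilon/4}$,*
$$\operatorname{MSE}(\hat X)\ge c/\log^3n,$$
*whereas Algorithm 1 has error $O(F^{-\varepsilon/4}\log n)$.*

*Proof.* See Appendix E.

**Remark 1.** The threshold degree is at least $k/F^{0.47}$ by [20], and at least $k/F^{1/3}$ by [21]. If $\omega=2$, it is $k$. For dense factors this is $nF$, the exponent of exhaustive search. In the other direction, under the degree–time heuristic, an algorithm attaining (1) in this regime with exponent $k/F^\delta$, for every fixed $\beta$, would imply $\omega\ge6/(3-\delta)>2$.

**Remark 2.** The prior puts mass $1/2$ on the zero tensor and mass $1/2$ on tensors of a fixed norm $\lambda$. The proof also shows that the degree-$D$ likelihood ratio between these two cases has squared norm at most $3/2$, which is the usual criterion for hardness of testing [9]. Any estimator with total squared error $o(\lambda^2)$ solves this testing problem, by comparing $\|\hat X\|_F$ with $\lambda/2$.

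**Remark 3.** The value of $\omega$ only determines how cheaply the CP format represents the hard instance. Consider instead tensors $(A\otimes B\otimes C)G$ with an arbitrary polynomially bounded core $G\in\mathbb R^{F\times F\times F}$ and $\|C\|_0\le k$. In Algorithm 1, enumerate a core in place of each pair of $F\times F$ matrices. The proof of Theorem 1 then gives exponent $k+F^3$, with $F^3$ added to the degrees of freedom. Lemma 3 with $b=\lfloor\sqrt F\rfloor$ gives (2) with $F^{3/2}$ in place of $F^{3/\omega-\varepsilon}$. For this class the two bounds match in the regime of Corollary 1, with no assumption on $\omega$.

### B. Well-conditioned case

Let $\mathcal T_{\rm wc}(F,k)$ be the subclass in which all $F$ singular values of $A^*$ and of $B^*$ lie in $[1/2,2]$.

**Theorem 3.** *Let $n_1=n_2=n_3=n$ and $1\le k\le nF$.*

1. *In the Gaussian model with $\gamma=1$, a randomized algorithm running in time $n^{O(\lceil k/F\rceil)}$ satisfies*
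$$\operatorname{MSE}(\hat X)\lesssim\frac{nF+F^3\log^2n}{m}\qquad\text{on }\mathcal T_{\rm wc}(F,k).$$
2. *Theorem 2 holds on $\mathcal T_{\rm wc}(F,k)$ with $F$ in place of $F^{3/\omega-\varepsilon}$.*

*Proof.* See Appendix F.

In the regime of Corollary 1 with $\gamma=1$, exponent $k/F$ therefore attains (1) on this subclass, while degree $k/F^{1+\varepsilon}$ does not. On the full class, degree $k/F$ misses (1) by a factor of at least $F^{1/3-o(1)}$.

## IV. The Algorithmic framework

The algorithm builds a short list of candidates and selects one by least squares. For $F\times F$ matrices $M_1,\dots,M_{n_3}$ and a tensor $X$, define

$$\Phi_X:\mathbb R^{n_2\times F}\to\mathbb R^{n_1\times F},\qquad \Phi_X(H)=\sum_lX_lHM_l^T.\tag{3}$$

The matrix of this map is $\sum_lX_l\otimes M_l$. Suppose the $M_l$ are the slices of a suitably normalized copy of $X^*$, compressed in its first two modes. Then the leading singular vectors of the noisy map reveal the significant part of the column space of $A^*$. Such a copy is described by $C^*$ and two $F\times F$ matrices, so we can afford to guess it.

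We use the following objects.

- $\mathcal G$ is the set of multiples of $N^{-\kappa}$ in $[-N^\kappa,N^\kappa]$, where $\kappa=\kappa(\beta)$ is a large integer.
- $\mathcal P$ is the set of triples $(A_0,B_0,C)$ with $A_0,B_0\in\mathcal G^{F\times F}$, $C\in\mathcal G^{n_3\times F}$ and $\|C\|_0\le k$.
- $\operatorname{rd}$ rounds each entry to $\mathcal G$, and $\operatorname{clip}$ projects each entry onto $[-1,1]$.
- $U_A$ is an orthonormal basis of the column space of $A$, padded with zero columns to width $F$.

**Algorithm 1.** Set $\hat Y_e=\gamma^{-1}Y_e\mathbf 1\{e\in S\}$.

- **S1:** For each $(A_0,B_0,C)\in\mathcal P$, let $M_l=A_0\operatorname{diag}(C_{l,\cdot})B_0^T$. Compute the $F^2$ leading left singular vectors of $\Phi_{\hat Y}$, or all of them if there are fewer. Add each of their linear combinations with coefficients in $\mathcal G$ to a list $\mathcal L_1\subset\mathbb R^{n_1\times F}$.
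- **S2:** Repeat S1 with the first two modes exchanged, obtaining $\mathcal L_2\subset\mathbb R^{n_2\times F}$.
- **S3:** For each $\hat A\in\mathcal L_1$, $\hat B\in\mathcal L_2$ and $(A_1,B_1,C)\in\mathcal P$, add $\operatorname{clip}[\operatorname{rd}(U_{\hat A}A_1),\operatorname{rd}(U_{\hat B}B_1),C]$ to a list $\mathcal L$.
- **S4:** Output a minimizer over $\mathcal L$ of $\ell(X)=\sum_{e\in S}(Y_e-X_e)^2$.

The set $\mathcal P$ and all three lists have size $N^{O(k+F^2)}$, which gives the stated running time. Under Gaussian noise, S4 is maximum likelihood over $\mathcal L$.

## V. Conclusion and Future Directions

The bound (1) can be attained by searching over the sparse factor and $O(F^2)$ further numbers. In the low-degree framework, the exponent of this search can be reduced by at most a factor $F^{3-6/\omega+o(1)}$ in the regime of Corollary 1.

The main open question is whether this last factor can be removed without proving $\omega=2$. By Lemma 3, any suitable core of CP rank $F$ with $\Gamma=F^{3/2-o(1)}$ would suffice. It also remains to match (2) at intermediate degrees, to treat $k<F^4$, and to extend the Gaussian lower bound to the smallest sampling rates.

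## VI. Appendix

We use two standard inequalities.

**Matrix Bernstein** [25, Theorem 6.2]. Let $Q_e$ be independent, centered, symmetric $p\times p$ random matrices. Suppose $\mathbb EQ_e^r\preceq\frac{r!}2R^{r-2}\Sigma_e$ for all integers $r\ge2$, where $\Sigma_e\succeq0$. With $v=\|\sum_e\Sigma_e\|$,

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_eQ_e\big)\ge x\Big)\le p\exp\Big(-\frac{x^2}{2(v+Rx)}\Big).$$

We also use the scalar case.

**Concentration of measure** [26, Theorem 5.17]. Let $U$ be uniform among $n\times d$ matrices with orthonormal columns, where $d<n$. Such a matrix consists of $d$ columns of a Haar element of $SO(n)$. If $g$ is $L$-Lipschitz in Frobenius norm, then

$$\|g(U)-\mathbb Eg(U)\|_{L^r}\lesssim L\sqrt{r/n}\qquad(r\ge1).\tag{4}$$

### A. Proof of Theorem 1

Put $\nu=n_1+n_2$ and $\tau^2=\nu\log N/\gamma$. Note that $\tau\ge1$ and $\gamma\ge N^{-3}$. The theorem follows from two lemmas.

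**Lemma 1.** *With probability at least $1-N^{-4}$, some $\hat A\in\mathcal L_1$ satisfies*
$$\sum_l\|(I-P_{\hat A})X_l^*\|_F^2\lesssim F\tau^2.$$

**Lemma 2.** *Let $\mathcal X$ be a fixed finite set of tensors with entries in $[-1,1]$. With probability at least $1-N^{-4}$, all $X,X'\in\mathcal X$ with $\ell(X)\le\ell(X')$ satisfy*
$$\|X-X^*\|_F^2\le3\|X'-X^*\|_F^2+K\gamma^{-1}\log(N|\mathcal X|).$$

Both are proved in Appendix B. Here and there, we round only numbers of magnitude $N^{O(\beta)}$. We substitute them only into polynomials of bounded degree with $N^{O(1)}$ terms and coefficients of magnitude $N^{O(\beta)}$. Rounding therefore changes each expression by at most $N^{O(\beta)-\kappa}$, and we choose $\kappa$ so that all resulting errors in norm are below $N^{-10}$. Rounding preserves zeros.

Let $\mathcal X$ consist of all tensors $\operatorname{clip}[A,B,C]$ with factor entries in $\mathcal G$ and $\|C\|_0\le k$. This set does not depend on the data, it contains $\mathcal L$, and

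$$\log|\mathcal X|\lesssim(\nu F+k)\log N.$$

Take $\hat A$ from Lemma 1, and $\hat B$ from the same lemma with the modes exchanged. By the triangle inequality, $[P_{\hat A}A^*,P_{\hat B}B^*,C^*]$ is within squared distance $O(F\tau^2)$ of $X^*$. Step S3 tries the roundings of $A_1=U_{\hat A}^TA^*$, $B_1=U_{\hat B}^TB^*$ and $C^*$. Clipping cannot increase the distance to $X^*$. Hence some $X'\in\mathcal L$ has $\|X'-X^*\|_F^2\lesssim F\tau^2$.

By Lemma 2, with probability at least $1-3N^{-4}$,

$$\|\hat X-X^*\|_F^2\lesssim\gamma^{-1}(\nu F+k)\log N.$$

The per-entry error never exceeds $4$, and $m\le N^3$. So the exceptional event contributes $O(1/m)$ to the MSE. ∎

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We exhibit a good guess that depends only on $X^*$, bound the noise for that guess, and extract the subspace.

**The guess.** The matrix $\sum_lX_l^*X_l^{*T}$ has rank at most $F$. Let $\Lambda$ be the diagonal matrix of its eigenvalues that are at least $\tau^2$, and let $U$ hold the corresponding orthonormal eigenvectors. The other eigenvalues sum to at most $F\tau^2$. If $\Lambda$ is empty, every $\hat A$ works. Otherwise, for any $\hat A$,

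$$\sum_l\|(I-P_{\hat A})X^*_l\|_F^2\le\|(I-P_{\hat A})U\Lambda^{1/2}\|_F^2+F\tau^2.\tag{5}$$

Let $V$ be an orthonormal basis of the column space of $B^*$, so that $X_l^*VV^T=X_l^*$. Define

$$T_l=\Lambda^{-1/2}U^TX_l^*V,\qquad Q=\Big(I+\sum_lT_l^TT_l\Big)^{1/2},\qquad M_l^\circ=T_lQ^{-1},\qquad H=VQ.$$

Since $\sum_lT_lT_l^T=I$, we have $\|H\|_F^2=\operatorname{tr}Q^2\le2F$. Since $Q\succeq I$,

$$\sum_lM_l^\circ M_l^{\circ T}\preceq I,\qquad\sum_lM_l^{\circ T}M_l^\circ=I-Q^{-2}\preceq I,\qquad\|M_l^\circ\|\le\frac{\sqrt{n_1n_2}}\tau\le\frac\nu{2\tau}.$$

Moreover,

$$\sum_lX_l^*HM_l^{\circ T}=\sum_lX_l^*X_l^{*T}U\Lambda^{-1/2}=U\Lambda^{1/2}.$$

We have $M_l^\circ=A_0\operatorname{diag}(C^*_{l,\cdot})B_0^T$ with $A_0=\Lambda^{-1/2}U^TA^*$ and $B_0=Q^{-1}V^TB^*$. The entries of these two matrices have magnitude at most $N^{\beta+1}$.

Pad $A_0,B_0$ with zero rows, and $H,U\Lambda^{1/2}$ with zero columns, up to size $F$. Round $A_0,B_0,C^*$ to $\mathcal G$. As $\nu/\tau\ge N^{-2}$, we obtain a nonrandom element of $\mathcal P$ whose matrices $M_l$ satisfy

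$$\Big\|\sum_lM_lM_l^T\Big\|\le2,\quad\Big\|\sum_lM_l^TM_l\Big\|\le2,\quad\|M_l\|\le\frac\nu\tau,\quad\|\Phi_{X^*}(H)-U\Lambda^{1/2}\|_F\le1.\tag{6}$$

**The noise.** The entries of $Z=\hat Y-X^*$ are independent and centered, and $\mathbb E|Z_e|^r\le r!K^r\gamma^{1-r}$ for $r\ge2$. The matrix of $\Phi_Z$ is $\sum_{i,j,l}Z_{ijl}\,e_ie_j^T\otimes M_l$.

Apply matrix Bernstein to its symmetric dilation, which has dimension $\nu F\le2N^2$. By (6), we may take

$$v\lesssim\frac1\gamma\max\Big\{n_2\Big\|\sum_lM_lM_l^T\Big\|,\ n_1\Big\|\sum_lM_l^TM_l\Big\|\Big\}\lesssim\frac{\tau^2}{\log N},\qquad R\lesssim\frac\nu{\gamma\tau}=\frac\tau{\log N}.$$

Thus $\|\Phi_Z\|\le K\tau$ with probability at least $1-N^{-4}$. No union bound over $\mathcal P$ is needed, because only this guess has to succeed.

**The subspace.** Every matrix in the range of $\Phi_{X^*}$ is $A^*$ times an $F\times F$ matrix. So $\Phi_{X^*}$ has rank at most $F^2$. Let $\Pi$ project onto the singular vectors retained in S1. Then $\|(I-\Pi)\Phi_{\hat Y}\|\le\|\Phi_Z\|$, and hence $\|(I-\Pi)\Phi_{X^*}\|\le2\|\Phi_Z\|$.

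Applying this to $H$ shows that $U\Lambda^{1/2}$ lies within $1+2K\tau\sqrt{2F}$ of the range of $\Pi$. The coordinates of its projection have magnitude at most $\|X^*\|_F\le N^{3/2}$. Rounding them gives $\hat A\in\mathcal L_1$ with

$$\|\hat A-U\Lambda^{1/2}\|_F\lesssim\tau\sqrt F.$$

Since $(I-P_{\hat A})\hat A=0$, the lemma follows from (5). ∎

*Proof of Lemma 2.* Fix $X\in\mathcal X$ and let $\Delta=X-X^*$. Then $\ell(X)-\ell(X^*)=\sum_e\zeta_e$, where

$$\zeta_e=\mathbf 1\{e\in S\}\big(\Delta_e^2-2\Delta_e(Y_e-X_e^*)\big).$$

These variables are independent, with $\mathbb E\zeta_e=\gamma\Delta_e^2$. Since $|\Delta_e|\le2$, we have $\mathbb E|\zeta_e|^r\le r!K^r\gamma\Delta_e^2$ for $r\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$\big|\ell(X)-\ell(X^*)-\gamma\|\Delta\|_F^2\big|\le K\big(\sqrt{\gamma x}\,\|\Delta\|_F+x\big)\le\tfrac\gamma2\|\Delta\|_F^2+K'x.$$

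Take $x=\log(2N^4|\mathcal X|)$ and a union bound over $\mathcal X$. Applying the resulting inequality to $X$ and to $X'$ proves the claim. ∎

### C. Proof of Theorem 2

We apply a general lemma about randomly rotated cores.

**Lemma 3.** *Let $n\ge3$ and $d<t\le n$. Suppose the slices of $G\in\mathbb R^{d\times d\times d}$ are orthogonal, each with squared Frobenius norm $1/d$. Suppose also that, for some $\Gamma\ge d$ and all $d\times d$ matrices $O_1,O_2,O_3$,*

$$\big|\langle G,(O_1\otimes O_2\otimes O_3)G\rangle\big|\le\Gamma^{-1}\|O_1\|_F\|O_2\|_F\|O_3\|_F.\tag{7}$$

*Assume either the one-bit model with $D\ge\Gamma^2$, or the Gaussian model with $\gamma D\ge\Gamma^2\log^6n$. For a small absolute constant $c_0$, set*

$$\lambda^2=c_0\min\left\{\frac{n\Gamma}\gamma\sqrt{\frac tD},\ \frac{n^2t}{\log^3n}\right\}.\tag{8}$$

*Then there is a prior under which every estimator of degree at most $D$ has*
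$$\mathbb E\|\hat X-X^*\|_F^2\ge\lambda^2/4.$$
*The prior is supported on zero and on tensors $\lambda(U\otimes V\otimes W)G$ with entries in $[-1,1]$, where $U,V,W\in\mathbb R^{n\times d}$ have orthonormal columns and $W$ vanishes outside its first $t$ rows.*

The proof is in Appendix D. We use the lemma with

$$G=b^{-3/2}\sum_{x,y,z\in[b]}e_{xy}\circ e_{yz}\circ e_{zx},\qquad d=b^2.$$

The slices of $G$ have disjoint supports and squared norm $b^{-2}$. For a matrix $O$, define the rearrangement $\tilde O_{(x,x'),(y,y')}=O_{(x,y),(x',y')}$, which has the same Frobenius norm. Expanding the inner product gives

$$\langle G,(O_1\otimes O_2\otimes O_3)G\rangle=b^{-3}\operatorname{tr}(\tilde O_1\tilde O_2\tilde O_3).$$

Hence (7) holds with $\Gamma=b^3$.

We now choose $b$. Pick $\omega'>\omega$ with $3/\omega'\ge3/\omega-\varepsilon$. By the definition of $\omega$, for some $b_0\ge2$ the matrix multiplication tensor has a real decomposition with $R_0$ terms, where $b_0^2\le R_0\le b_0^{\omega'}$. Let $j\ge0$ be the largest integer with $R_0^j\le F$, and put $b=b_0^j$.

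The $j$-th Kronecker power of this decomposition gives $G=[A_0,B_0,C_0]$, with at most $F$ columns and with entries of magnitude at most $F^{O_\varepsilon(1)}$. Furthermore,

$$d\le F,\qquad\Gamma^2=d^3\le F^3,\qquad\Gamma\ge(F/R_0)^{3/\omega'}\ge c_\varepsilon F^{3/\omega-\varepsilon}.$$

So Lemma 3 applies. Each nonzero tensor in its prior equals $[\lambda UA_0,VB_0,WC_0]$. The third factor has at most $tF\le k$ nonzero entries. Since $\lambda\le n^{3/2}$, all factor entries have magnitude at most $n^\beta$ for a suitable $\beta=\beta(\varepsilon)$. The prior is therefore supported on $\mathcal T(F,k)$. Dividing $\lambda^2/4$ by $n^3=m/\gamma$ gives (2). ∎

### D. Proof of Lemma 3

Draw $U$, $V$ and the nonzero $t\times d$ block of $W$ independently and uniformly. Let $X=\lambda(U\otimes V\otimes W)G$, so that $\|X\|_F=\lambda$.

**The prior.** By (4), each row $u_i$ of $U$ satisfies $\|\langle u_i,x\rangle\|_{L^r}\lesssim\sqrt{r/n}\,\|x\|_2$ for every fixed vector $x$. For $r\ge2$ and any fixed matrix $M$, Minkowski's inequality then gives

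$$\big\|\,\|Mu_i\|_2\,\big\|_{L^r}\lesssim\sqrt{r/n}\,\|M\|_F.$$

Apply this successively to the rows of $U$, $V$ and $W$, with $t$ in place of $n$ for $W$. We obtain

$$\|X_{ijl}\|_{L^r}\lesssim\frac{\lambda r^{3/2}}{n\sqrt t}.$$

Take $r=4\log n$, and use Markov's inequality and a union bound. With probability at least $1/2$,

$$\|X\|_\infty\le a,\qquad\text{where }a^2=\frac{K\lambda^2\log^3n}{n^2t}\le Kc_0\le1.$$

Let $\pi_1$ be the law of $X$ conditioned on this event. It is invariant under $X\mapsto-X$. The prior is $\frac12\delta_0+\frac12\pi_1$.

**The overlap.** First let $X,X'$ be independent unconditioned draws. Then $\langle X,X'\rangle=\lambda^2\xi$, where

$$\xi=\langle G,(O_1\otimes O_2\otimes O_3)G\rangle,\qquad O_1=U^TU',\quad O_2=V^TV',\quad O_3=W^TW'.$$

Fix $U,V,W$. The three matrices $O_i$ are independent, and each has centered, uncorrelated entries. The variances are $1/n$, $1/n$ and $1/t$, respectively.

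Write $\xi=\langle O_1,\Theta\rangle$, where $\Theta$ is bilinear in $(O_2,O_3)$. We integrate one matrix at a time.

1. As a function of $U'$, $\xi$ is centered and $\|\Theta\|_F$-Lipschitz. By (4), its $L^r$ norm over $U'$ is at most $K\sqrt{r/n}\,\|\Theta\|_F$.

2. By (7), $\|\Theta\|_F$ is a $(\|O_3\|_F/\Gamma)$-Lipschitz function of $V'$. Orthogonality of the slices gives
$$\mathbb E_{V'}\|\Theta\|_F^2=\frac1n\Big\|\sum_{l,l'}(O_3)_{ll'}\,G_l\otimes G_{l'}\Big\|_F^2=\frac{\|O_3\|_F^2}{nd^2}.$$
So the $L^r$ norm of $\|\Theta\|_F$ over $V'$ is at most $Kn^{-1/2}\|O_3\|_F\,(1/d+\sqrt r/\Gamma)$.

3. The function $\|O_3\|_F$ is $1$-Lipschitz in $W'$ and has second moment $d^2/t$. Its $L^r$ norm is at most $K(d+\sqrt r)/\sqrt t$.

Combining the three steps and using $1\le d\le\Gamma$,

$$\|\xi\|_{L^r}\lesssim\frac{\sqrt r}{n\sqrt t}\Big(\frac1d+\frac{\sqrt r}\Gamma\Big)(d+\sqrt r)\lesssim\frac r{n\sqrt t}\Big(1+\frac{\sqrt r}\Gamma\Big).\tag{9}$$

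This holds for every $r\ge1$, including $r>n$.

From now on, $X$ and $X'$ are independent draws from $\pi_1$. The conditioning increases absolute moments by a factor of at most $4$. In both models $D\ge\Gamma^2$, so (8) and (9) give

$$\|\gamma\langle X,X'\rangle\|_{L^r}\lesssim c_0r\,\frac{\Gamma+\sqrt r}{\sqrt D}\lesssim c_0r\qquad(1\le r\le D).$$

Define $\rho=\gamma\langle X,X'\rangle$ in the one-bit model, and $\rho=\sum_{e\in S}X_eX'_e$ in the Gaussian model.

In the Gaussian case, condition on $X$ and $X'$. Then $\rho-\gamma\langle X,X'\rangle$ is a sum of independent centered terms bounded by $a^2$, with total variance at most $\gamma n^2ta^4$. Bernstein's inequality gives

$$\|\rho-\gamma\langle X,X'\rangle\|_{L^r}\lesssim a^2\sqrt{r\gamma n^2t}+ra^2\lesssim c_0\sqrt r\,\frac{\Gamma\log^3n}{\sqrt{\gamma D}}+c_0r\lesssim c_0r.$$

Choose $c_0$ so that $\|\rho\|_{L^r}\le r/10$ for $1\le r\le D$ in both models. Since $r!\ge(r/\mathrm e)^r$,

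$$\sum_{r=1}^D\frac{\mathbb E|\rho|^r}{r!}\le\sum_{r\ge1}(\mathrm e/10)^r<\frac12.\tag{10}$$

**The risk.** Fix $S$. Let $h_\alpha$ be the orthonormal polynomials in $Y_S$ under $X^*=0$. In the Gaussian model these are the normalized Hermite polynomials, with $\alpha\in\mathbb N^S$. In the one-bit model they are the monomials, with $\alpha\in\{0,1\}^S$. In both cases,

$$\mathbb E[h_\alpha(Y_S)\mid X^*=X]=X^\alpha/\sqrt{\alpha!}.$$

Let $\hat X$ have degree at most $D$, and put $q^2=\mathbb E[\|\hat X\|_F^2\mid X^*=0]$. Expanding $\hat X$ in the $h_\alpha$ and applying Cauchy–Schwarz gives

$$\mathbb E_{\pi_1}\langle\hat X,X\rangle\le q\sqrt\Xi,\qquad\Xi=\mathbb E_S\sum_{|\alpha|\le D}\frac{\|\mathbb E_{\pi_1}[X^\alpha X]\|_F^2}{\alpha!}.$$

We claim that

$$\Xi\le\mathbb E\Big[\langle X,X'\rangle\sum_{r=0}^D\frac{\rho^r}{r!}\Big].\tag{11}$$

In the Gaussian model, the multinomial theorem gives equality. In the one-bit model, averaging over $S$ gives each $\alpha$ the weight $\gamma^{|\alpha|}$. All terms are nonnegative, so we may enlarge the sum to all multi-indices with $|\alpha|\le D$. The multinomial theorem then gives (11).

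The term $r=0$ in (11) vanishes by symmetry, and $|\langle X,X'\rangle|\le\lambda^2$. By (10), $\Xi\le\lambda^2/2$. The risk under the prior is therefore at least

$$\tfrac12q^2+\tfrac12\big(\lambda^2-2q\sqrt\Xi\big)\ge\tfrac12(\lambda^2-\Xi)\ge\lambda^2/4.\qquad∎$$

The same expansion without the factor $\langle X,X'\rangle$ bounds the squared norm of the degree-$D$ likelihood ratio by $3/2$, as stated in Remark 2.

### E. Proof of Corollary 1

Let $D_*=\lceil tF^{6/\omega-2-\varepsilon}\rceil$, so that $D\le D_*$. Since $6/\omega-2>1/2$, we have $D_*\ge t\ge F^3$ for large $n$. In both parts, Theorem 2 therefore applies with degree $D_*$ and with $\varepsilon/4$ in place of $\varepsilon$. The first term of (2) is at least a constant times

$$\frac nm\,F^{3/\omega-\varepsilon/4}\,F^{-3/\omega+1+\varepsilon/2}=\frac{nF^{1+\varepsilon/4}}m.$$

In part 1, the condition $\gamma t\ge F^3\log^6n$ makes the second term of (2) at least this large, and $2nF+k\le3nF$. In part 2, the displayed quantity equals $1$ and the second term equals $1/\log^3n$. The upper bound in part 2 is Theorem 1. ∎

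### F. Proof of Theorem 3

For part 2, apply Lemma 3 to $G=F^{-1/2}\sum_fe_f\circ e_f\circ e_f$. The left side of (7) is

$$F^{-1}\Big|\sum_{f,g}(O_1)_{fg}(O_2)_{fg}(O_3)_{fg}\Big|,$$

so (7) holds with $\Gamma=d=F$. The tensors in the prior are $[U,V,\lambda W/\sqrt F]$ and $[U,V,0]$, which lie in $\mathcal T_{\rm wc}(F,k)$.

For part 1, let $s=\lceil k/F\rceil$. For each set of $s$ coordinates, take a $1/2$-net of the unit sphere supported on those coordinates. Their union $\mathcal W$ can be constructed in time $n^{O(s)}$. Write $X(w)=\sum_lw_lX_l$.

Adding and subtracting a fresh standard Gaussian tensor gives two independent observations $Y^+$ and $Y^-$, each with noise variance $2$. By the standard net bound for Gaussian tensors, with probability at least $1-e^{-n}$,

$$\|(Y^+-X^*)(w)\|\le\eta:=K\sqrt n\quad\text{for all unit vectors }w.$$

We work on this event.

Start with $P=0$ and repeat the following step $J=\min\{n,\lceil1536F\log n\rceil\}$ times. Choose $w\in\mathcal W$ and a unit vector $u$ with $Pu=0$ that maximize $\|u^TY^+(w)\|_2$, and replace $P$ by $P+uu^T$.

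To analyze one step, put

$$E=\sum_l\|(I-P)X_l^*\|_F^2,\qquad\mu=\max_{w\in\mathcal W}\|(I-P)X^*(w)\|,\qquad a'_f=(I-P)a_f^*.$$

The singular value bounds on $B^*$ give, for all $f$ and all $w\in\mathcal W$,

$$E\le4\sum_f\|a_f'\|_2^2\|c_f^*\|_2^2,\qquad\|a_f'\|_2\,|\langle c_f^*,w\rangle|\le2\mu.$$

By considering the $s$ largest entries of $c_f^*$, we find $w\in\mathcal W$ with

$$\|c_f^*\|_2^2\le4\big\lceil\|c_f^*\|_0/s\big\rceil\langle c_f^*,w\rangle^2.$$

These ceilings sum to at most $2F$. Hence $E\le128F\mu^2$.

If $E>2048F\eta^2$, then $\mu>4\eta$, and the step decreases $E$ by at least

$$\|u^TX^*(w)\|_2^2\ge(\mu-2\eta)^2\ge\frac E{512F}.$$

Initially $E\le n^3$, and $E$ never increases. So $E\lesssim nF$ after $J$ steps; if $J=n$, then $E=0$. Construct a projection $P'$ for the second mode in the same way.

The third-mode unfolding of $(P\otimes P'\otimes I)Y^-$ is, in orthonormal coordinates, an $n\times J^2$ matrix. Its signal part has rank at most $F$. Its noise part is Gaussian and independent of $P$ and $P'$, with expected squared operator norm $O(n+J^2)$. Its best rank-$F$ approximation therefore has expected squared error $O(F(n+J^2))$.

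Fold this approximation back into a tensor and clip it. Including the two projection errors and the exceptional event, the total expected squared error is $O(nF+F^3\log^2n)$. ∎

## References

[1] S. Jain, A. Gutierrez, J. Haupt, "Noisy tensor completion for tensors with a sparse canonical polyadic factor," arXiv:1704.02534, 2017.

[2] A. Soni, S. Jain, J. Haupt, S. Gonella, "Noisy matrix completion under sparse factor models," *IEEE Trans. Inf. Theory*, 2016.

[3] B. Barak, A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," *COLT*, 2016.

[4] D. Xia, M. Yuan, C.-H. Zhang, "Statistically optimal and computationally efficient low rank tensor completion from noisy entries," arXiv:1711.04934.

[5] C. Cai, G. Li, H. V. Poor, Y. Chen, "Nonconvex low-rank tensor completion from noisy data," arXiv:1911.04436.

[6] Z. Song, D. Woodruff, P. Zhong, "Relative error tensor low rank approximation," *SODA*, 2019.

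[7] V. Bhattiprolu, V. Guruswami, E. Lee, "Sum-of-squares certificates for maxima of random tensors on the sphere," *RANDOM*, 2017.

[8] A. Wein, A. El Alaoui, C. Moore, "The Kikuchi hierarchy and tensor PCA," *FOCS*, 2019.

[9] D. Kunisky, A. Wein, A. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[10] D. Kunisky, C. Moore, A. Wein, "Tensor cumulants for statistical inference on invariant distributions," *FOCS*, 2024.

[11] D. Fu, Y. Sohn, "Low-degree estimation thresholds in planted hypergraphs and tensor PCA," arXiv:2605.30113.

[12] Y. Ding, D. Kunisky, A. Wein, A. Bandeira, "Subexponential-time algorithms for sparse PCA," *Found. Comput. Math.*, 2023.

[13] D. Choo, T. d'Orsi, "The complexity of sparse tensor PCA," *NeurIPS*, 2021.

[14] A. Wein, "Average-case complexity of tensor decomposition for low-degree polynomials," *STOC*, 2023.

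[15] A. V. Jha, D. Mazzali, J. Xu, "Tensor decomposition beyond the spectral threshold," arXiv:2612.07768.

[16] P. Kothari, A. Moitra, A. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," *FOCS*, 2025.

[17] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. Syst. Sci.*, 2004.

[18] S. Hopkins, D. Steurer, "Efficient Bayesian estimation from few samples: Community detection and related problems," *FOCS*, 2017.

[19] H. Derksen, "On the nuclear norm and the singular value decomposition of tensors," *Found. Comput. Math.*, 2016.

[20] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, "More asymmetry yields faster matrix multiplication," *SODA*, 2025.

[21] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[22] B. Li, "Semidirect sums of tensors and the matrix multiplication exponent," arXiv:2611.04175.

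[23] T. Schramm, A. Wein, "Computational barriers to estimation from low-degree polynomials," arXiv:2008.02269.

[24] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari, "The quasi-polynomial low-degree conjecture is false," *FOCS*, 2025.

[25] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[26] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
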